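# The Asymptotic VC-Dimension of Spiking Neurons and Their Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maass and Schmitt showed that a spiking neuron with $n$ programmable delays has VC-dimension $\Theta(n\log n)$, and that the largest VC-dimension of a network with $l$ edges is $\Theta(l^2)$. For networks of depth $D$, Schmitt obtained the upper bound $O(lD\log(lD))$. We prove that the correct order is $\Theta(lD\log(2l/D))$ at every depth, and we determine leading constants. For binary inputs and $3\le D=o(l)$, the largest VC-dimension is
$$(1+o(1))\cdot 2\lceil D/2\rceil\cdot l\log_2(l/D).$$
For analog inputs we find the constant when the depth is even and at least 4, or tends to infinity. For a single neuron with fixed weights, the largest VC-dimension is asymptotically $n\log_2 n$ with binary inputs and $2n\log_2 n$ with analog inputs. Programmable weights raise these two constants by at most $1/2$.

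## 1 Introduction and Definitions

When information is carried by the timing of spikes, transmission delays can be used to program a network. The VC-dimension measures how much can be stored in this way, and it governs the number of examples needed for learning (Blumer *et al.*, 1989). Maass and Schmitt (1999) found its order of magnitude for a single neuron and for networks of unrestricted depth. In this article we ask how many bits an edge contributes at a given depth.

### 1.1 The Model

We use the model of Maass and Schmitt. A *network of spiking neurons* (SNN) is a directed acyclic graph without parallel edges. Its sources are the *inputs*, and one other node is the *output*. The *depth* is the largest number of edges on a path.

An edge $e=(u,v)$ has a weight $w_e\in\mathbb R$ and a delay $d_e\ge0$. If $u$ fires at time $t_u$, the edge adds $w_e$ to the potential of $v$ during the interval $[t_u+d_e,\,t_u+d_e+1)$. A non-input node $v$ has a threshold $\theta_v>0$. It fires once, at the first time its potential is at least $\theta_v$, and is silent if there is no such time. A single neuron is an SNN of depth 1.

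### 1.2 Temporal Coding

With *binary coding*, each input fires at time 0 or is silent. With *analog coding*, the input vector lists the real firing times of the inputs. The network outputs 1 if its output neuron fires, and 0 otherwise. A set of input vectors is *shattered* if all its dichotomies are obtained by varying the programmable parameters. The *VC-dimension* is the largest size of a shattered set.

We distinguish four settings by two indicators:

- $\alpha=0$ for binary inputs, and $\alpha=1$ for analog inputs;
- $\omega=0$ if only the delays are programmable, and $\omega=1$ if weights and thresholds are programmable too.

Let $V_{\alpha,\omega}(l,D)$ be the largest VC-dimension of an SNN with at most $l$ edges and depth at most $D$. For $\omega=0$ the maximum includes the choice of the fixed weights and thresholds. Logarithms are to base 2, $[N]=\{0,\dots,N-1\}$, and all implied constants are absolute.

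### 1.3 Earlier Work and Results

Maass and Schmitt (1999) proved the bounds $\Theta(n\log n)$ and $\Theta(l^2)$. With optimized parameters, their proofs place the leading constant for a single neuron between 1 and 3. Schmitt (1999) proved the upper bound $O(lD\log(lD))$, which is still the bound quoted in the survey of Fono *et al.* (2025). Schmitt (2004) treated constant and unrestricted depth for neurons with nonlinear synaptic interactions. The best lower bounds known to us are $\Omega(l\log l)$ and $\Omega(lD)$, both of which follow from the constructions of Maass and Schmitt. For $D=\log l$ or $D=\sqrt l$, for instance, they leave a gap of order $\log l$.

Our main result closes this gap and identifies the leading term.

**Theorem 1.1** *Let $1\le D\le l$, and put*
$$L=\log(2l/D),\qquad \kappa=2\lceil D/2\rceil-1+\alpha+\omega .$$
*Then*
$$V_{\alpha,\omega}(l,D)\le\kappa\, lL+O(lD\log 2L).$$
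*If $D\ge3$ or $\omega=0$, then also*
$$V_{\alpha,\omega}(l,D)\ge\kappa'\, lL-O(lD\log 2L),$$
*where $\kappa'=\kappa-\frac12$ for analog inputs and odd $D\ge3$, and $\kappa'=\kappa$ otherwise.*

**Corollary 1.2** *The following hold in all four settings.*

a) *For large $l$, $V_{\alpha,\omega}(l,D)=\Theta(lD\log(2l/D))$ uniformly in $1\le D\le l$.*

b) *If $D\to\infty$ and $D=o(l)$, then $V_{\alpha,\omega}(l,D)=(1+o(1))\,lD\log(l/D)$.*

**Proof.** Part b) and the upper bound in a) are immediate. Since $V_{\alpha,1}\ge V_{\alpha,0}$ and $\kappa'\ge D/2$, the lower bound in a) holds for $D\le l/c$, where $c$ is a large constant. For $D>l/c$, depth $\lfloor l/c\rfloor$ already gives $\Omega(l^2)$, and $lDL=O(l^2)$. □

For fixed depth, the table shows the coefficient of $l\log l$. An interval indicates that our bounds do not meet. The first row uses Theorem 2.3.

| Depth | Binary, delays only | Binary, all parameters | Analog, delays only | Analog, all parameters |
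|---|---|---|---|---|
| 1 | $1$ | $[1,\frac32]$ | $2$ | $[2,\frac52]$ |
| 2 | $1$ | $[1,2]$ | $2$ | $[2,3]$ |
| odd $D\ge3$ | $D$ | $D+1$ | $[D+\frac12,D+1]$ | $[D+\frac32,D+2]$ |
| even $D\ge4$ | $D-1$ | $D$ | $D$ | $D+1$ |

Several ideas come from earlier work. Maass and Schmitt store bits in delays and extract them one at a time; see also (Koiran and Sontag, 1997) for weights. Bartlett *et al.* (2019) extract many bits per layer to prove the lower bound $\Omega(lD\log(l/D))$ for ReLU networks. Their construction forms linear combinations of signals, whereas a neuron with rectangular pulses can only select and delay a spike time. We use the principle of the vernier scale instead. Dold *et al.* (2026) use digit extraction to count causal pieces in other spiking models. Our upper bounds follow Maass and Schmitt in counting delay vectors first and weight vectors second.

Section 2 deals with a single neuron and Section 3 with networks. Theorem 1.1 is the combination of Corollary 2.4 and Theorems 3.1, 3.2 and 3.5.

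## 2 VC-Dimension of a Single Spiking Neuron

### 2.1 Lower Bound for the VC-Dimension

Maass and Schmitt (1999) proved that, for all $m,k\ge 1$, a neuron with fixed weights and $m+k2^k$ binary inputs shatters a set of size $mk$. Taking $k=\lfloor\log n-2\log\log n\rfloor$ and $m=n-k2^k$ gives VC-dimension at least
$$n\log n-O(n\log\log n). \tag{1}$$
With analog inputs this can be doubled.

**Theorem 2.1** *There is a spiking neuron with $n$ analog inputs, fixed weights and a fixed threshold whose VC-dimension is at least $2n\log n-O(n\log\log n)$.*

The additional bits are stored in a matching between inputs and time intervals. The following lemma, a routine application of Hall's theorem to random maps, makes them accessible.

**Lemma 2.2** *For large $N$ put $N'=N-\lceil N/\log N\rceil$ and $k=\lfloor\log(N/(4\log^2N))\rfloor$. There are maps $h_1,\dots,h_{N'}:[N]\to[2^k]$ with the following property. For all $y_1,\dots,y_{N'}\in[2^k]$, some injection $\pi:\{1,\dots,N'\}\to[N]$ satisfies $h_i(\pi(i))=y_i$ for every $i$.*

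**Proof.** Choose all values $h_i(j)$ independently and uniformly. Suppose the property fails. By Hall's theorem there are a set $I$ of $s\ge1$ indices, values $y_i$ for $i\in I$, and a set $J\subseteq[N]$ of size $s-1$ such that $h_i(j)\ne y_i$ whenever $i\in I$ and $j\notin J$. For given $s$ there are at most $N^{3s}$ such choices. Each has probability at most
$$(1-2^{-k})^{s(N-N')}\le N^{-4s}.$$
So the failure probability is at most $\sum_{s\ge1}N^{-s}<1$. □

Note that $N'k=N(\log N-O(\log\log N))$.

**Proof of Theorem 2.1.** Apply the lemma with $N=n-\lceil n/\log n\rceil$, so that $N+2^k\le n$. There are $N$ *main inputs* $j\in[N]$ of weight 1, and $2^k$ *markers* $v\in[2^k]$ of weight $N$ and delay 0. Any remaining inputs have weight 0. The threshold is $N+1$.

Put $T=(N+1)2^k$. The examples form blocks $i=1,\dots,N'$. In an example of block $i$, marker $v$ fires at time $i2^k+v$ if it is *active*, and at time $T+v$ otherwise. A main input fires at time 0 if it is active, and at time $2T$ otherwise. For each bit position $b\in[k]$, the block contains two examples:

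1. All markers are active, and main input $j$ is active if and only if bit $b$ of $h_i(j)$ is 1.
2. All main inputs are active, and marker $v$ is active if and only if bit $b$ of $v$ is 1.

We use integer delays below $T$. Marker pulses never overlap one another, and the main inputs have total weight $N$. Hence the neuron fires exactly if the pulse of an active main input coincides with that of an active marker.

Given a dichotomy, let $y_i,v_i\in[2^k]$ have as their bits the labels of the examples of the first and second kind in block $i$. Take $\pi$ from the lemma. Set $d_{\pi(i)}=i2^k+v_i$, and give the other main inputs delay 0. In block $i$ the only possible coincidence is between main input $\pi(i)$ and marker $v_i$. The outputs are therefore the bits of $h_i(\pi(i))=y_i$ and of $v_i$. Thus $2N'k$ examples are shattered. □

### 2.2 Upper Bound for the VC-Dimension

**Theorem 2.3** *The VC-dimension of a spiking neuron with $n$ inputs is at most*
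$$(1+\alpha+\omega/2)\,n\log n+O(n\log\log n).$$

Together with (1) and Theorem 2.1 this gives the following.

**Corollary 2.4** *The largest VC-dimension of a spiking neuron with fixed weights and threshold is $(1+\alpha)n\log n\pm O(n\log\log n)$. With all parameters programmable, the VC-dimension for analog inputs exceeds that for binary inputs by a factor of at least $4/3-o(1)$.*

We use two known facts. First, for $M\ge n$, a family of at most $M$ affine functions on $\mathbb R^n$ takes at most
$$(2eM/n)^n \tag{2}$$
sign vectors with entries in $\{-,0,+\}$. This follows from the standard bound $\sum_{i\le n}2^i\binom Mi$ on the number of faces of a hyperplane arrangement. Second, by the upper bound theorem (McMullen, 1970), an $n$-dimensional polytope with at most $F$ facets has at most $2\sum_{i\le n/2}\binom Fi$ vertices.

The weights for which the neuron stays silent on a given input form a convex polyhedron. The next lemma exploits this by the sampling method of Clarkson and Shor (1989). For fixed dimension, a bound of this type is proved by Aronov *et al.* (2025). We need the dependence on the dimension.

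**Lemma 2.5** *Let $m\ge2n$, and let each of $K_1,\dots,K_m\subseteq\mathbb R^n$ be defined by at most $2n$ inequalities of the form $a\cdot w<1$. As $w$ ranges over $\mathbb R^n$, the set $\{s:w\in K_s\}$ takes at most $2^{O(n)}(m/n)^n\,n^{n/2}$ values.*

**Proof.** Discard inequalities with $a=0$, and choose one representative $w$ for each value. After multiplying the representatives by $1+\varepsilon$ for a small $\varepsilon>0$, none lies on a bounding hyperplane. Let $Q$ be a simplex containing the origin and all representatives in its interior. Translate the hyperplanes of $Q$ and of the $K_s$ slightly and independently, so that no $n+1$ of them share a point. Replace each $K_s$ by its closure. These steps do not change the sets represented.

Call a hyperplane *active* at $v\in Q$ if it passes through $v$ and belongs to $Q$ or to some $K_s$ containing $v$. Call $v$ a *corner* if the active normals span $\mathbb R^n$.

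For a represented set $T$, consider the nonempty compact set
$$R_T=\Big(Q\cap\bigcap_{s\in T}K_s\Big)\setminus\bigcup_{s\notin T}\operatorname{int}K_s .$$
A point $v\in R_T$ of largest Euclidean norm is a corner. Otherwise a short segment centered at $v$ and contained in all active hyperplanes would lie in $R_T$, and one of its ends would have larger norm. The point $v$ is on the boundary of at most $n$ of the $K_s$. For every other $s$, we have $s\in T$ if and only if $v\in K_s$. Thus each corner accounts for at most $2^n$ sets $T$.

To count corners, form a random set $R$ by including each $s$ independently with probability $p=n/m\le1/2$. Let $P=Q\cap\bigcap_{s\in R}K_s$. A corner $v$ is a vertex of $P$ if $R$ contains every $s$ with $v\in\partial K_s$ and no $s$ with $v\notin K_s$. This has probability at least
$$p^n(1-p)^m\ge(n/(4m))^n .$$
On the other hand, $P$ has the origin in its interior and has at most $F=2n|R|+n+1$ facets. Its number of vertices is at most
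$$2\sum_{i\le n/2}\binom Fi\le2n^{n/2}(1+1/n)^F\le2n^{n/2}e^{2|R|+2}.$$
Since $\mathbb E\,e^{2|R|}=(1+p(e^2-1))^m\le e^{7n}$, there are at most $2e^{7n+2}(4m/n)^n n^{n/2}$ corners. □

**Proof of Theorem 2.3.** Let $S$ be shattered, with $|S|=m=\mu n$ and $\mu\ge2$. The order of the starting and ending points of the pulses, including ties, is determined by the signs of
$$s_i+d_i-s_j-d_j+c\qquad(s\in S,\ 1\le i,j\le n,\ c\in\{-1,0,1\}).$$
Here $s_i$ is the firing time of input $i$, taken as 0 for binary coding. These are at most $3n^2m^\alpha$ affine functions of the delays. By (2), it suffices to consider $(6enm^\alpha)^n$ delay vectors.

If $\omega=1$, normalize the threshold to 1. For a fixed delay vector, silence on a given input is expressed by at most $2n$ inequalities $a\cdot w<1$, so Lemma 2.5 applies. Taking logarithms, we obtain in all cases
$$\mu\le(1+\alpha+\omega/2)\log n+2\log\mu+O(1).$$
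This gives $\mu=O(\log n)$, and substituting back proves the theorem. □

## 3 VC-Dimension for Networks of Spiking Neurons

### 3.1 Lower Bounds

Let $L$ and $\kappa$ be as in Theorem 1.1. In the next two theorems, analog inputs can be restricted to $[0,1]$.

**Theorem 3.1** *Let $D\ge3$. Put $\lambda=D-1+\omega$ if the inputs are binary and $D$ is even, and $\lambda=D+\omega$ otherwise. Then*
$$V_{\alpha,\omega}(l,D)\ge\lambda\, lL-O(lD\log2L).$$

We have $\lambda=\kappa$ except for analog inputs and odd depth. In that case a further half can be gained.

**Theorem 3.2** *For odd $D\ge3$,*
$$V_{1,\omega}(l,D)\ge(D+\tfrac12+\omega)\,lL-O(lD\log2L).$$

It is convenient to work with *step pulses*, which start as usual but never end.

**Lemma 3.3** *Suppose an SNN with step pulses shatters $m$ examples in which every input is silent or fires at a nonnegative time. Then an SNN with rectangular pulses, the same depth and one more edge shatters $m$ analog examples with entries in $[0,1]$. If the original examples are binary, it also shatters $m$ binary examples. Fixed weights and thresholds remain fixed.*

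**Proof.** Only finitely many examples and parameter settings are involved. Rescale all delays and input times so that every spike occurs before time 1. No rectangular pulse ends before time 1. By induction along the graph, both pulse shapes therefore give the same potentials before time 1.

Add an input that always fires at time 0. Connect it to the output with delay 0 and weight $K$, and raise the output threshold by $K$. For large $K$ the output cannot fire from time 1 on, and its earlier behavior is unchanged. In particular, silent inputs may be replaced by inputs firing at time 1. □

For the rest of this subsection, pulses are steps and all times are integers. An input is *on* if it fires at time 0. Inputs not mentioned in the description of an example are silent.

**Teeth.** Let $u,v$ be nodes and $0\le a<b$. A *$u$-tooth $[a,b)$ at $v$* consists of a new control input and two new neurons of threshold 2. Each of these neurons receives edges of weight 1 and delay 0 from $u$ and from the control input. The first is connected to $v$ with weight $1$ and delay $a$, the second with weight $-1$ and delay $b$.

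If $u$ fires and the control input is on, the tooth adds 1 to the potential of $v$ exactly during $[t_u+a,t_u+b)$. Otherwise it has no effect. A tooth has six edges.

**Stages.** Fix an integer $q\ge2$. We say that a pair of nodes $(x,y)$ *carries* the digits $z_0,\dots,z_s\in[q]$ if both nodes fire and
$$t_x-t_y=1+2\sum_{i=0}^{s}z_iq^i .$$

**Lemma 3.4** *For every $s\ge0$ there are modules $V_s$ and $R_s$ with $O(q)$ edges, which receive a pair $(x,y)$ and produce a pair $(x',y')$ as follows.*

a) *The module $V_s$ has depth 2. For any $I,J\subseteq[q]$, its controls can be set so that the following holds whenever $(x,y)$ carries $z_0,\dots,z_{s+1}$. If $z_s\in I$ and $z_{s+1}\in J$, then $(x',y')$ carries $z_0,\dots,z_{s-1}$. Otherwise $x'$ and $y'$ are silent. They are also silent if $x$ and $y$ are.*

b) *The module $R_s$ has depth 2, but paths from $x$ have length 1. If all its controls are on and $(x,y)$ carries $z_0,\dots,z_s$, then $(x',y')$ carries $z_0,\dots,z_{s-1}$.*

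**Proof.** Put $\delta=2q^s$ and $\rho=1+2\sum_{i<s}z_iq^i$. Then $1\le\rho\le\delta-1$.

a) For $i,j\in[q]$ let $a_i=\delta(q-i)$ and $b_j=\delta q(j+1)$. The neurons $x'$ and $y'$ have threshold 2 and receive the following teeth.

| | $x$-teeth | $y$-teeth |
|---|---|---|
| at $x'$ | $[a_i,a_i+1)$ | $[b_j,b_j+\delta)$ |
| at $y'$ | $[a_i-\delta,a_i)$ | $[b_j,b_j+1)$ |

Switch on the $x$-teeth with $i\in I$ and the $y$-teeth with $j\in J$. At each neuron, the teeth from one source are disjoint, so firing requires an $x$-tooth to meet a $y$-tooth. Put
$$\gamma_{ij}=(t_x+a_i)-(t_y+b_j)=\rho+\delta\big(z_s-i+q(z_{s+1}-j)\big).$$
Teeth $i$ and $j$ meet at $x'$ if and only if $0\le\gamma_{ij}\le\delta-1$. They meet at $y'$ if and only if $1\le\gamma_{ij}\le\delta$. Both conditions are equivalent to $(i,j)=(z_s,z_{s+1})$. If these teeth are on, then $t_{x'}=t_x+a_i$ and $t_{y'}=t_y+b_j$, so $t_{x'}-t_{y'}=\rho$.

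b) Neuron $x'$ repeats the spike of $x$ with delay $\delta$. Neuron $y'$ has threshold 2, an edge from $x$ of weight 1 and delay 0, and the $y$-teeth $[\delta j,\delta j+1)$ for $1\le j\le q$. Since $t_x=t_y+\delta z_s+\rho$, it fires at time $t_y+\delta(z_s+1)$. Again $t_{x'}-t_{y'}=\rho$. □

**Readers.** Put $r=D-1$. The *main reader* is the chain
$$V_{r-2},V_{r-4},\dots,V_0\quad(r\text{ even}),\qquad\qquad R_{r-1},V_{r-3},V_{r-5},\dots,V_0\quad(r\text{ odd}).$$
A single module $V_s$ is also called a reader. The output of a reader is the neuron $x'$ of its last module, whose neuron $y'$ is omitted.

Suppose a reader receives a pair carrying the digits required by its first module. It can *test* any digit removed by one of its modules $V_s$ for membership in any set $A\subseteq[q]$. To do so, use $A$ for this digit and $[q]$ for all others. The output then fires if and only if the digit lies in $A$.

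Several readers can share one output neuron of threshold 2. In each example we use one reader and leave the controls of the others silent.

**Proof of Theorem 3.1.** We may assume that $L$ exceeds a large constant, since the claim is trivial otherwise. We first build a neuron $x$ that stores the labels, then describe the examples, and finally count edges. Let $N$ be a large power of two, and put $q=2N$ and $\Delta=2q^r$. Assume for now that $D$ is odd or the inputs are analog.

*The memory.* The neuron $x$ has threshold $N+1$ and three kinds of inputs.

- There are $G$ groups of $N$ *data inputs* $(g,i)$, where $1\le g\le G$ and $1\le i\le N$. For each group choose a bijection $\pi_g:\{1,\dots,N\}\to[N]$, digits $z_{g,j,s}\in[q]$ for $j\in[N]$ and $s\in[r]$, and numbers $u_{g,i}\in[N]$. Put $Z_{g,j}=1+2\sum_{s<r}z_{g,j,s}q^s$, so that $0<Z_{g,j}<\Delta$. The delays and weights are
$$d_{g,i}=\Delta\pi_g(i)+Z_{g,\pi_g(i)},\qquad w_{g,i}=1+\frac{N-1-u_{g,i}}{N^2}.$$
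If $\omega=0$, all $u_{g,i}$ are fixed at 0.
- There are $N$ *bias inputs* of weight 1 and delay 0.
- There are $N$ *ramp inputs* $v\in[N]$ with delays $\Delta(N+v)+1$. Ramp input 0 has weight $1-(N-1)/N^2$, and the others have weight $1/N^2$.

Any $j$ data inputs of one group have total weight in $[j,j+1)$. We can therefore operate $x$ in three modes.

1. *Rank mode $(g,j)$.* Group $g$ and $N-j$ bias inputs are on. Then $x$ fires when the $(j+1)$-st data pulse arrives, at time $\Delta j+Z_{g,j}$.
2. *Single mode $(g,i)$.* Input $(g,i)$ and all bias inputs are on. Then $x$ fires at time $d_{g,i}$.
3. *Weight mode $(g,i)$.* Input $(g,i)$, all ramp inputs and $N-1$ bias inputs are on. The data pulse arrives before the ramp and leaves the potential below $N+1$. After ramp pulse $v$ the potential is $N+1+(v-u_{g,i})/N^2$. So $x$ fires at time $\Delta(N+u_{g,i})+1$.

*The network.* We need a node $y$ that the example can make fire at any of the times $\Delta j$, $j\in[N]$. For analog coding, $y$ is an input. For binary coding and odd $D$, it is a neuron of threshold 1 with $N$ inputs of weight 1 and delays $\Delta j$.

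Attach to $(x,y)$ the main reader and the reader $V_{r-1}$, with a common output. If $D$ is odd, then $x$ and $y$ have depth at most 1, and the main reader adds $r$. If $D$ is even, then $y$ is an input, both outputs of $R_{r-1}$ have depth 2, and the remaining modules add $r-1$. Paths through the second reader have length at most 3. Hence the depth is $D$.

*The examples.* There are three families.

1. In rank mode $(g,j)$ with $t_y=\Delta j$, the pair $(x,y)$ carries $z_{g,j,0},\dots,z_{g,j,r-1}$. The main reader can test the digits in positions up to $r-2$. The reader $V_{r-1}$ can test position $r-1$, the digit in position $r$ being 0. We take one example for each bit of each $z_{g,j,s}$. This gives $GNr\log q$ examples.
2. In single mode $(g,i)$ with $t_y=0$, the pair carries $r+1$ digits, and the one in position $r$ is $\pi_g(i)$. For $i\le N'$ we use $V_{r-1}$ to test each bit of $h_i(\pi_g(i))$, with $N'$, $k$ and $h_i$ from Lemma 2.2. This gives $GN'k$ examples.
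3. In weight mode $(g,i)$ with $t_y=0$, the digit in position $r$ is $N+u_{g,i}<q$. If $\omega=1$, we use $V_{r-1}$ to test each bit of $u_{g,i}$. This gives $\omega GN\log N$ examples.

The outputs on the three families depend only on the digits $z$, the bijections $\pi$, and the numbers $u$, respectively. These can be chosen independently. By Lemma 2.2, every labelling of the second family is obtained from suitable injections, which we extend to bijections. So the union of the families is shattered. Its size is at least
$$(r+1+\omega)\,GN\,(\log N-O(\log\log N)). \tag{3}$$

*Binary inputs and even depth.* Here $y$ is an input that is always on. We use the delays $d_{g,i}=Z_{g,i-1}$ and read their digits in single mode. The second family is dropped, and the third is unchanged. This gives (3) with $r+\omega$ in place of $r+1+\omega$. In every case the coefficient is $\lambda$.

*The size.* Including the edge from Lemma 3.3, the network has at most $GN+CDN$ edges, for an absolute constant $C$. Let $N$ be the largest power of two not exceeding $l/((C+1)DL)$, and let $G=\lfloor l/N-CD\rfloor$. Then there are at most $l$ edges, and
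$$GN\ge l(1-1/L),\qquad \log N=L-O(\log L).$$
Substitution in (3) completes the proof. □

**Proof of Theorem 3.2.** Now $r$ is even. We use two memory neurons $x^1,x^2$, each with its own inputs, bijections, digits and weights. They share additional digits $\sigma_{g,j}\in[N]$. Put $\Gamma=q\Delta$. The data delays of $x^c$ are
$$d^c_{g,i}=\Gamma j+\Delta\sigma_{g,j}+Z^c_{g,j},\qquad j=\pi^c_g(i),$$
and its ramp delays are $\Gamma(N+v)+1$. The three modes work as before.

Let $y$ be an analog input, and attach a reader $V_r$ to each pair $(x^c,y)$. With $t_y=0$, it tests $\pi^c_g(i)$ in single mode and $u^c_{g,i}$ in weight mode, using position $r+1$. With $t_y=\Gamma j$, it tests $\sigma_{g,j}$ in rank mode, using position $r$.

To read $Z^c_{g,j}$ we take the other memory neuron as the reference. Give each memory neuron $2N$ further analog inputs of delay 0, half with weight $1$ and half with weight $-1$. In *rounding mode $(g,j)$*, these are timed to add 1 to the potential exactly during the intervals
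$$[\Gamma j+\Delta v,\ \Gamma j+\Delta v+1),\qquad 1\le v\le N.$$
In addition, group $g$ and $N-1-j$ bias inputs are on. Their contribution is below $N$ until the $(j+1)$-st data pulse arrives. It then stays in $[N,N+1)$ at least until time $\Gamma(j+1)$. Hence the neuron fires at time $\Gamma j+\Delta(\sigma_{g,j}+1)$.

With $x^c$ in rank mode and $x^{3-c}$ in rounding mode, we therefore have
$$(t_{x^c}+\Delta)-t_{x^{3-c}}=Z^c_{g,j}.$$
For $c=1,2$, attach a main reader to $(x^c,x^{3-c})$, and add $\Delta$ to the delays of its edges leaving $x^c$. Since $r$ is even, it can test all $r$ digits of $Z^c_{g,j}$.

The four readers share the output, so the depth is $D$ and there are $2GN+O(DN)$ edges. The shattered set has size at least
$$\big(2(r+1+\omega)+1\big)\,GN\,(\log N-O(\log\log N)).$$
Choose $N$ and $G$ as before, now with $2GN\ge l(1-1/L)$, and apply Lemma 3.3. □

### 3.2 Upper Bound

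**Theorem 3.5** *For all $1\le D\le l$, $\;V_{\alpha,\omega}(l,D)\le\kappa\, lL+O(lD\log2L)$.*

**Proof.** Delete all nodes from which the output cannot be reached. We count paths, then delay vectors, and then weight vectors.

*Paths.* A path from an input to the output is determined by its set of nodes. This set consists of the output and the endpoints of the first, third, fifth, … edge. (Counting subgraphs through a covering set of edges is a familiar device; see (Alon, 1981).) With $h=\lceil D/2\rceil$, the number of such paths is thus at most
$$\sum_{i\le h}\binom li\le p:=(el/h)^h .$$
Note that $p\ge l$.

*Delays.* Let $S$ be a shattered set of size $m=\mu l$, where we may assume $\mu\ge1$. For a path $P$ starting at an input, let $d(P)$ be the sum of its delays. Let $s_P$ be the firing time of that input in the example $s$, taken as 0 for binary coding. Consider the affine functions
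$$s_P+d(P)-s_{P'}-d(P')+c, \tag{4}$$
where $s\in S$, the paths $P,P'$ lead from inputs to the output, and $c$ is an integer with $|c|\le D$. There are at most $M=(2D+1)p^2m^\alpha$ of them. By (2), they take at most $(2eM/l)^l$ sign vectors.

Take two delay vectors with the same signs, and fix any weights, thresholds and $s\in S$. We claim that each node $v$ is either silent for both vectors, or fires for both at time $s_P+d(P)+c$, with the same path $P$ to $v$ and the same integer $c$ between 0 and the length of $P$.

This is clear for inputs. Suppose it holds for the predecessors of $v$. Then all pulses at $v$ start and end at times of this form. The difference of two such times is one of the functions (4), because both paths can be extended by the same path from $v$ to the output. These events therefore have the same order, including ties, for both delay vectors. So the threshold is first reached at the same event, or never. This proves the claim, and one delay vector per sign vector suffices.

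*Weights.* Let $\omega=1$, fix the delays, and normalize all thresholds to 1. Consider the neurons in topological order. Suppose $v$ has $f$ incoming edges and the behavior of its predecessors on $S$ is given. Then the firing times of $v$ on $S$ are determined by the signs of at most $2fm$ affine functions of its $f$ weights. By (2) there are at most $(4em)^f$ possibilities. The product over all neurons is at most $(4em)^l$.

Altogether,
$$2^m\le(2eM/l)^l\,(4em)^{\omega l}. \tag{5}$$
Taking logarithms gives
$$\mu\le2h\log(el/h)+(\alpha+\omega-1)\log l+2\log\mu+\log D+O(1).$$
Since $\log(el/h)\le L+\log e$ and $\log l=L+\log D-1$, we obtain
$$\mu\le\kappa L+2\log\mu+O(D).$$
Hence $\mu=O(DL)$, and substituting back yields $\mu\le\kappa L+O(D+\log L)$. □

### 3.3 Pseudo-Dimension

With an analog output, the value $f(s)$ of the network is the firing time of the output neuron, or a fixed number $t_0$ if it is silent. The *pseudo-dimension* is the VC-dimension of the predicates $f(s)\ge\tau$ on pairs $(s,\tau)$.

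**Corollary 3.6** *Theorem 1.1 and Corollary 1.2 also hold for the pseudo-dimension.*

**Proof.** For the lower bounds, increase all delays into the output by a common amount. On a given finite set, all output spikes then occur after time $t_0+1$, and we take $\tau=t_0+1$.

For the upper bound, add the functions $s_P+d(P)+c-\tau$ with $0\le c\le D$ to (4). There are at most $(D+1)mp\le\mu M$ of them. Replacing $M$ by $(1+\mu)M$ in (5) affects only the error term. □

## 4 Conclusions

We have determined the order of the largest VC-dimension of an SNN for every depth, and its leading term whenever $D\to\infty$ and $D=o(l)$. For binary inputs the leading term is also known at every fixed depth $D\ge3$. It depends on the parity of the depth: passing from an odd depth to the next even one gains nothing to first order, and the following layer gains $2l\log l$. Programmable weights contribute a single term $l\log l$ at each of these depths. All growth with the depth comes from the delays.

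Three questions about constants remain open. For analog inputs and fixed odd depth $D\ge3$, our coefficients differ by $1/2$. With programmable weights, they differ by $1/2$ for a single neuron and by 1 at depth 2. For depth proportional to $l$, we know only the order of magnitude.

## References

Alon, N. (1981), On the number of subgraphs of prescribed type of graphs with a given number of edges, *Israel J. Math.* **38**, 116–130.

Aronov, B., Bae, S. W., Cabello, S., Cheong, O., Eppstein, D., Knauer, C., and Seidel, R. (2025), Better late than never: the complexity of arrangements of polyhedra, arXiv:2506.03960.

Bartlett, P. L., Harvey, N., Liaw, C., and Mehrabian, A. (2019), Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks, *J. Mach. Learn. Res.* **20**(63), 1–17.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. (1989), Learnability and the Vapnik-Chervonenkis dimension, *J. ACM* **36**, 929–965.

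Clarkson, K. L., and Shor, P. W. (1989), Applications of random sampling in computational geometry, II, *Discrete Comput. Geom.* **4**, 387–421.

Dold, D., Elbrächter, D., and Petersen, P. (2026), Upper bounds on the number of causal pieces in spiking neural networks, arXiv:2610.22484.

Fono, A., Singh, M., Araya, E., Petersen, P. C., Boche, H., and Kutyniok, G. (2025), Sustainable AI: mathematical foundations of spiking neural networks, arXiv:2503.02013.

Koiran, P., and Sontag, E. D. (1997), Neural networks with quadratic VC dimension, *J. Comput. System Sci.* **54**, 190–198.

Maass, W., and Schmitt, M. (1999), On the complexity of learning for spiking neurons with temporal coding, *Inform. and Comput.* **153**, 26–46.

McMullen, P. (1970), The maximum numbers of faces of a convex polytope, *Mathematika* **17**, 179–184.

Schmitt, M. (1999), VC dimension bounds for networks of spiking neurons, *in* "Proceedings of the European Symposium on Artificial Neural Networks."

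Schmitt, M. (2004), On the sample complexity of learning for networks of spiking neurons with nonlinear synaptic interactions, *IEEE Trans. Neural Networks* **15**, 995–1001.
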